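\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lemma}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{mydef}[thm]{Definition}
\newtheorem{example}[thm]{Example}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\cB}{\mathcal B}
\newcommand{\cC}{\mathcal C}
\newcommand{\cM}{\mathcal M}
\newcommand{\cP}{\mathcal P}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\Lip}{\mathrm{Lip}}
\newcommand{\qd}{\mathrm{quad}}
\newcommand{\kk}{\mathsf k}
\newcommand{\Tx}{T_{\mathbf x}}

\title{Concentration of unbounded weakly dependent Banach-valued sums:
failure of Bernstein's inequality and its sharp replacement}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

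\begin{abstract}
Blanchard and Zadorozhnyi asked whether boundedness can be replaced by
Bernstein's moment condition in their inequality for weakly dependent
Banach-valued sums. We show that the inequality then fails at every positive
mixing rate, and we determine what holds instead, with matching lower bounds.
If $\E e^{\|X_i\|}\le2$ and the $\tau$-mixing rate is $k^{-\gamma}$, the
largest possible probability of a deviation $xn$ is
$\exp\big(-(1+o(1))\sqrt{\min(\gamma,1)\,xn\log n}\big)$; geometric mixing does
no better than $\gamma=1$. We apply the results to spectral regularization in
kernel regression with unbounded noise.
\end{abstract}

\noindent\textit{MSC:} primary 60E15; secondary 60F10, 60G10, 62G08.\\
\textit{Keywords:} weak dependence, Bernstein's condition, lower bounds,
Banach-valued process, spectral regularization.

\section{Introduction}

Consider a centered process $(X_i)_{i\ge1}$ in a separable Banach space
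$(\cB,\|\cdot\|)$, with partial sums $S_n=X_1+\dots+X_n$. We study how large
$\|S_n\|$ can be with probability $e^{-\nu}$ when the terms are weakly
dependent and unbounded. For independent real variables such that
$\E|X_i|^p\le\frac12p!\,\sigma^2M^{p-2}$ for all integers $p\ge2$, Bernstein's
inequality gives
\begin{equation}\label{eq:bernstein}
\PP\big(|S_n|\ge\sigma\sqrt{2n\nu}+M\nu\big)\le2e^{-\nu}.
\end{equation}
Up to constants, the moment condition is thus as good as an almost sure bound.
This remains true in Hilbert spaces and in smooth Banach spaces \cite{Yu,Pi}.

For martingales, \eqref{eq:bernstein} persists if the moment condition holds
conditionally on the past \cite{Pi}. If only the marginal laws have an
exponential moment, Lesigne and Voln\'y \cite{LV} showed that the best bound on
the probability of a deviation of order $n$ has the form $\exp(-cn^{1/3})$.
Other moment conditions are treated in \cite{FGL}.

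For unbounded real mixing processes, the main reference is the inequality of
Merlev\`ede, Peligrad and Rio \cite{MPR}. It has a stretched exponential tail,
whose exponent tends to zero as the mixing rate slows down. Bounds of a similar
kind are known for Markov chains \cite{AB,Po}. In the opposite direction, Nicol
and T\"or\"ok \cite{NT} found unbounded observables of expanding maps whose
large deviations are only stretched exponential, although independent variables
with the same law have exponential ones.

Our framework is $\cC$-mixing \cite{MD}, in which dependence is measured
uniformly over the past by a class of test functions. Bernstein-type
inequalities for bounded real variables appear in \cite{HS,YD}, and a
Hoeffding-type inequality in smooth Banach spaces follows from \cite{DM}.
Blanchard and Zadorozhnyi \cite{BZ} proved a Bernstein-type inequality for
bounded $\cC$-mixing sums in such spaces and applied it to kernel learning. In
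their Section~3.3 they raise the problem of replacing boundedness by a moment
condition, as in the independent case.

We solve this problem. No positive mixing rate preserves the form
\eqref{eq:bernstein}. For $\tau$-mixing at any rate between geometric and
$k^{-\gamma}$ with $\gamma>1/2$, the worst-case deviation has the exact order
\[
\sqrt{n\nu}+\frac{\nu^2}{\log(e+\nu)},\qquad 1\le\nu\le n .
\]
We also give the exact order for every faster rate. For polynomial and
geometric rates we identify the leading constant of the new term.

The plan is the following. Section~\ref{sec:prelim} introduces the dependence
coefficients and examples. Section~\ref{sec:main} contains the assumptions, the
counterexample, the new inequality and the lower bounds, followed by a
comparison with earlier work. Section~\ref{sec:appl} deals with kernel
regression. The proofs are collected in the appendices.

\section{Preliminaries and Notations}\label{sec:prelim}

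Throughout, $\cB\neq\{0\}$ and $(X_i)_{i\ge1}$ is centered and square
integrable, but not necessarily stationary. Put $\cM_i=\sigma(X_1,\dots,X_i)$,
with $\cM_i$ trivial for $i\le0$, and $\E_i=\E[\,\cdot\mid\cM_i]$. We use the
conventions $1/0=\infty$ and $1/\infty=0$. The notation $a\asymp b$ means that
$a/b$ lies between two positive constants.

\begin{mydef}
A \emph{rate} is a nonincreasing sequence $\phi(k)\ge0$, $k\ge1$. Given a family
$\cC_1$ of real test functions on $\cB$, the process is \emph{mixing at rate
$\phi$} for $\cC_1$ if
\[
\big|\E_if(X_{i+k})-\E f(X_{i+k})\big|\le\phi(k)\quad\text{a.s.},
\qquad f\in\cC_1,\quad i,k\ge1 .
\]
\end{mydef}

This is the definition of \cite{MD,BZ}, except that the test functions are
defined on the whole space and may be unbounded. We work with two families.

\begin{example}
If $\cC_1$ consists of the $1$-Lipschitz functions, the process is called
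\emph{$\tau$-mixing}, as in \cite{BZ}. By truncation, bounded Lipschitz
functions give the same notion.
\end{example}

\begin{example}
If $\cC_1$ consists of $x\mapsto\|x\|^2$ and the linear forms of norm at most
$1$, we call the process \emph{quadratically mixing}. These are the test
functions required by Assumption~A3 of \cite{BZ}, so this is the setting of the
general theorem of that paper.
\end{example}

Since $\cB$ has a countable norming set of linear forms, both examples imply
\begin{equation}\label{eq:drift}
\|\E_iX_{i+k}\|\le\phi(k)\quad\text{a.s.}
\end{equation}
The next process will turn out to be extremal.

\begin{example}\label{ex:fact}
Fix $\delta\in(0,1/2]$ and let $(Z_i)$ be the following stationary Markov chain
on $\{0,1,2,\dots\}$. At each step it is sent to $1$ with probability $1/2$.
Otherwise it moves from $j-1\ge1$ to $j$ with probability $\delta/(j\log(ej))$,
and to $0$ in all remaining cases. Let $X_i=\varepsilon_i\log(Z_i!)$, where the
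$\varepsilon_i$ are independent symmetric signs, independent of the chain. This
martingale difference sequence satisfies $\E e^{|X_i|}\le2$ and is
$\tau$-mixing at rate $2\delta^k$ (see Appendix~\ref{app:lower}).
\end{example}

\section{Main assumptions and results}\label{sec:main}

\subsection{Assumptions}

\noindent\textbf{Assumption A1.} There is $D\ge1$ such that, for all
$x,y\in\cB$,
\[
\|x+y\|^2+\|x-y\|^2\le2\|x\|^2+2D^2\|y\|^2 .
\]
This is the $(2,D)$-smoothness of \cite{Pi}, and we assume it from now on. It
follows from Assumption~A1 of \cite{BZ}, with $D^2=A_1^2+A_2$ in their
notation. It covers Hilbert spaces, as well as $L_p$ and Schatten norms for
$2\le p<\infty$.

\medskip
\noindent\textbf{Assumption A2.} There is $\sigma>0$ such that
$\E\|X_i\|^p\le\frac12p!\,\sigma^2$ for all $i$ and all integers $p\ge2$.

\medskip
This is Bernstein's condition with $M=1$; for general $M$, consider $X_i/M$. To
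state exact constants we fix the tails as follows, for a parameter $\alpha>0$.

\medskip
\noindent\textbf{Assumption A2$(\alpha)$.} For all $i$,
$\E\exp(\|X_i\|^\alpha)\le2$.

\medskip
Assumption A2$(1)$ implies A2 with $\sigma^2=2$, and $\alpha=2$ corresponds to
sub-Gaussian marginals.

Let $\cP^{\Lip}_\alpha(\phi)$ and $\cP^{\qd}_\alpha(\phi)$ be the classes of
centered $\cB$-valued processes which satisfy A2$(\alpha)$ and are respectively
$\tau$-mixing and quadratically mixing at rate $\phi$. The best deviation bound
valid for the first class is
\[
Q^{\Lip}_\alpha(n,\nu)=\inf\big\{t\ge0:\ \PP(\|S_n\|>t)\le e^{-\nu}
\text{ for every process in }\cP^{\Lip}_\alpha(\phi)\big\},
\]
and $Q^{\qd}_\alpha(n,\nu)$ is defined in the same way.

\subsection{Main results and corollaries}

We start with the negative result, which allows almost any class of test
functions.

\begin{thm}\label{thm:fail}
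Let $\phi$ be a rate with $\phi(k)>0$ for all $k$, and let
$W:[0,\infty)\to[1,\infty)$ satisfy $\log W(u)=o(u)$ as $u\to\infty$. There is
a stationary real martingale difference sequence with $\E e^{|X_i|}\le2$ which
is mixing at rate $\phi$ for the family of all measurable $f$ with
$|f(x)-f(0)|\le W(|x|)$, and such that
\[
\E\exp(\lambda S_n)=\infty\qquad\text{for all }n\ge1\text{ and all }\lambda>1/n .
\]
\end{thm}

Convexity gives $\E\exp(S_n/n)\le2$ under arbitrary dependence, so the threshold
$1/n$ is the worst possible. For this process, a bound
$\PP(|S_n|\ge a+b\sqrt\nu+M\nu)\le2e^{-\nu}$ valid for all $\nu\ge1$ forces
$M\ge n$.

The next theorem gives a substitute for \eqref{eq:bernstein}. For
$1\le\nu\le n$, set
\begin{equation}\label{eq:notation}
K=\Big\lceil\frac n\nu\Big\rceil,\qquad
\Sigma_k=\sum_{d=1}^K\phi(kd),\qquad
w=\sigma+\sum_{d=1}^K\frac{\phi(d)}{\sqrt d},\qquad
\bar w=w+\sqrt{\Sigma_1/K}.
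\end{equation}

\begin{thm}\label{thm:upper}
Assume \textbf{A2}, let $\phi$ be any rate and let $1\le\nu\le n$. The following
holds with a universal constant $C$.
\begin{itemize}
\item[(i)] If the process is $\tau$-mixing at rate $\phi$, then for each
$k\in\{1,\dots,n\}$, with probability at least $1-e^{-\nu}$,
\[
\|S_n\|\le CDw\sqrt{n\nu}+Ck\nu\Big(1+\frac{\nu}{\log(e+\nu/\Sigma_k)}\Big).
\]
The second term can be omitted if $\nu\le16w\sqrt K$.
\item[(ii)] If the process is quadratically mixing at rate $\phi$, then with
probability at least $1-e^{-\nu}$,
\[
\|S_n\|\le CD\bar w\sqrt{n\nu}+\frac{C\nu^2}{\log\big(e+\nu^3/(n\bar w^2)\big)} .
\]
\end{itemize}
\end{thm}

At probability level $e^{-\nu}$, one term can have size of order $\nu$. Under
independence only a bounded number of terms can be that large, whereas under
mixing one large term can bring others with it. Their number is measured by the
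\emph{effective cluster size}
\[
m_\phi(\nu)=\min_{k\ge1}\;k\Big(1+\frac{\nu}{\log(e+\nu/\phi(k))}\Big).
\]
Both parts of Theorem~\ref{thm:upper} are optimal in the following sense.

\begin{thm}\label{thm:order}
The following estimates hold uniformly over $1\le\nu\le n$.
\begin{itemize}
\item[(i)] If $\phi(k)\le\rho k^{-\gamma}$ for some $\gamma>1/2$, then
\[
Q^{\Lip}_1(n,\nu)\asymp\sqrt{n\nu}+\nu\,m_\phi(\nu).
\]
\item[(ii)] If $\sum_k\phi(k)/\sqrt k\le\rho$, in particular if $\phi\equiv0$,
then
\[
Q^{\qd}_1(n,\nu)\asymp\sqrt{n\nu}+\frac{\nu^2}{\log(e+\nu^3/n)} .
\]
\end{itemize}
The constants in the upper bounds depend only on $D$, $\rho$ and, in (i),
$\gamma$. The lower bounds hold for every rate with universal constants, and
they are attained by stationary real martingale difference sequences.
\end{thm}

The effective cluster size is easy to evaluate for the rates considered in
\cite{BZ}.

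\begin{prop}\label{prop:cluster}
Let $\chi,\theta>0$. With constants depending on $\phi$, for $\nu\ge1$:
\begin{itemize}
\item[(a)] if $\phi(k)\ge\chi e^{-\theta k}$ for all $k$, then
$m_\phi(\nu)\asymp\nu/\log(e+\nu)$;
\item[(b)] if $\phi(k)=\chi\exp(-(\theta k)^\gamma)$ with $\gamma>1$, then
$m_\phi(\nu)\asymp\nu^{1/\gamma}$;
\item[(c)] $m_\phi$ is bounded if and only if $\phi(k)=0$ for some $k$.
\end{itemize}
\end{prop}

We turn to leading constants. Say that $\phi$ has \emph{index} $\kappa\in(0,1)$
if $\phi(k)=\rho k^{-\kappa}$, and index $\kappa=1$ if
$\chi e^{-\theta k}\le\phi(k)\le\rho/k$, for some $\rho,\chi,\theta>0$. The
polynomial rate $\rho k^{-\gamma}$ has index $\min(\gamma,1)$. The exponential
rates $\chi\exp(-(\theta k)^\gamma)$ with $0<\gamma\le1$ have index $1$.

\begin{thm}\label{thm:exact}
Fix $\alpha>0$ and $\kappa\in(0,1]$. Let $n\to\infty$ and $\nu=n^{\beta+o(1)}$,
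where $\beta\in(0,1)$ satisfies
\begin{equation}\label{eq:beta}
\beta/\alpha>(1-\beta)\max\big(\tfrac12,1-\kappa\big).
\end{equation}
Then
\[
Q_\alpha(n,\nu)\sim\frac{\alpha}{1+\alpha}\,\frac{\nu^{1+1/\alpha}}{L\log n}
\]
in each of the following cases:
\begin{itemize}
\item[(i)] $Q=Q^{\Lip}$, the rate has index $\kappa$, and
$L=\beta/\alpha-(1-\kappa)(1-\beta)$;
\item[(ii)] $Q=Q^{\qd}$, the rate satisfies $\phi(k)\le\rho k^{-\kappa}$, and
$L=2\beta/\alpha-(1-\beta)$.
\end{itemize}
\end{thm}

Condition \eqref{eq:beta} ensures $L>0$. For $\kappa\ge1/2$ it says precisely
that $\nu^{1+1/\alpha}$ exceeds $\sqrt{n\nu}$ by a power of $n$.

\begin{cor}[Large deviations]\label{cor:ld}
If $\phi$ has index $\kappa$, then for every $x>0$,
\[
\log\sup_{\cP^{\Lip}_\alpha(\phi)}\PP(\|S_n\|\ge xn)\sim
-\Big(\frac{\kappa\,x\,n\log n}{\alpha}\Big)^{\alpha/(1+\alpha)} .
\]
The same holds for $\cP^{\qd}_\alpha(\phi)$, with $1$ in place of $\kappa$,
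whenever $\phi$ decays at least polynomially. Moreover, the process of
Example~\ref{ex:fact} satisfies $\log\PP(|S_n|\ge xn)\sim-\sqrt{xn\log n}$ for
every $x>0$.
\end{cor}

\subsection{Discussion of results}

We compare first with \cite{BZ}. For bounded mixing variables, their inequality
makes a deviation of order $n$ exponentially unlikely. By
Corollary~\ref{cor:ld}, this is lost under A2$(\alpha)$ for every finite
$\alpha$, even with geometric mixing. For $\alpha=1$ and rates between geometric
and $k^{-\gamma}$, $\gamma>1/2$, the Gaussian bound $\sqrt{n\nu}$ survives
exactly in the range $\nu=O\big((n\log^2n)^{1/3}\big)$.

The closest upper bound for unbounded processes is Theorem~1 of \cite{MPR}. For
real variables with exponential tails and a rate $\exp(-ck^{\gamma})$, its
stretched exponential term corresponds to a deviation of order
$\nu^{1+1/\gamma}$. The hypotheses are not comparable with ours: their
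coefficient is averaged over the past but involves several future variables. In
the present framework the order $\nu^{1+1/\gamma}$ is sharp for $\gamma>1$. For
$\gamma\le1$ it is replaced by $\nu^2/\log\nu$, which remains valid for
polynomial rates and in Banach spaces. Their variance term is finer than $w$,
and we do not claim optimal dependence on $\sigma$.

With $\phi\equiv0$, the quadratic class consists of the martingale differences
with deterministic conditional second moments. For these, Corollary~\ref{cor:ld}
gives the exponent $\sqrt{xn\log n}$, between the order $n^{1/3}$ of \cite{LV}
and the order $n$ of independent sums. For real martingales, the upper bound of
Theorem~\ref{thm:upper}(ii) also follows from truncation and Freedman's
inequality \cite{Fr}; see \cite{FGL} for arguments of that type. Our
contribution in this case is the lower bound and the exact constant.

The lower bounds rely on a rare run of large values, a mechanism already present
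in \cite{LV} and, through orbits near a periodic point, in \cite{NT}. Uniform
mixing adds a constraint. Whatever the past, a further value of size $u$ has
conditional probability $O(1/u)$, and this produces the logarithm. On the other
hand, after a run of probability $e^{-s}$, the marginal law permits a value of
size $s^{1/\alpha}$. The extremal run therefore climbs, and integrating
$s^{1/\alpha}$ gives the factor $\alpha/(1+\alpha)$. The matching upper bound
comes from controlling all order statistics of the $\|X_i\|$ at once.

\section{Application to statistical learning}\label{sec:appl}

The learning results of \cite{BZ} assume bounded outputs, while Bernstein's
condition on the noise is customary for independent data \cite{BM}. We examine
what changes when such noise is allowed in a dependent sample.

\subsection{Spectral regularization with unbounded noise}

Let $\mathcal X$ be a bounded Polish metric space and $\mathcal H$ a reproducing
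kernel Hilbert space on it, whose feature map $x\mapsto\kk_x$ is Lipschitz and
satisfies $\|\kk_x\|\le1$. Fix a law $\mu$ on $\mathcal X$ with
$T=\int\kk_x\otimes\kk_x\,d\mu(x)\ne0$, and a target $f^\star$ in the closure of
the range of $T$.

\medskip
\noindent\textbf{Assumption B1.} The sample $(x_i,y_i)$ is stationary, with
$x_i\sim\mu$ and $y_i=f^\star(x_i)+\xi_i$, where $\E[\xi_i\mid x_i]=0$ and
$\E[e^{|\xi_i|}\mid x_i]\le2$. It is $\tau$-mixing at a fixed rate
$\chi e^{-\theta k}$, $\chi,\theta>0$, for the sum metric on
$\mathcal X\times\mathbb R$.

\medskip
With $\Tx=\frac1n\sum_i\kk_{x_i}\otimes\kk_{x_i}$, the estimator is
\[
\hat f_\lambda=F_\lambda(\Tx)\,\frac1n\sum_{i=1}^ny_i\kk_{x_i}.
\]
We require $|F_\lambda|\le B/\lambda$ and $|r_\lambda|\le\gamma_0$ on $[0,1]$,
where $r_\lambda(t)=1-tF_\lambda(t)$, and also
$\omega(\lambda):=\sup_{t\in[0,1]}|t\,r_\lambda(t)|\to0$ as $\lambda\to0$.
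Tikhonov regularization, spectral cut-off and Landweber iteration satisfy these
conditions. We write $\hat f^R_\lambda$ for the estimator computed from the
outputs clipped to $[-R,R]$.

\subsection{Failure probability for a $\tau$-mixing sample}

\begin{thm}\label{thm:learn}
For every $\epsilon>0$ there are $\lambda_0,C>0$ with the following properties.
\begin{itemize}
\item[(i)] There is a process satisfying \textbf{B1}, with independent inputs,
such that for all large $n$,
\[
\inf_{0<\lambda\le\lambda_0}
\PP\big(\|\hat f_\lambda-f^\star\|_{L^2(\mu)}>\epsilon\big)
\ge\exp\big(-C\sqrt{n\log n}\big).
\]
\item[(ii)] For each $\lambda\in(0,\lambda_0]$ there are $b,R>0$ such that, for
all large $n$ and every process satisfying \textbf{B1},
\[
\PP\big(\|\hat f_\lambda-f^\star\|_{L^2(\mu)}>\epsilon\big)\le e^{-b\sqrt{n\log n}},
\qquad
\PP\big(\|\hat f^R_\lambda-f^\star\|_{L^2(\mu)}>\epsilon\big)\le e^{-bn}.
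\]
\end{itemize}
\end{thm}

The worst-case failure exponent thus has order $\sqrt{n\log n}$ for every such
kernel and regularization method, and no deterministic sequence $\lambda_n\to0$
improves it. Clipping restores the order $n$. This statement concerns the
confidence attainable at a fixed accuracy, rather than the convergence rate at a
fixed confidence.

\subsection{Conclusions and perspectives}

Under $\cC$-mixing, a marginal moment condition is strictly weaker than
boundedness, and Theorems~\ref{thm:order} and~\ref{thm:exact} measure the
difference. Two points are left open: the leading constant for rates faster than
geometric, and the precise behaviour where the Gaussian term and the cluster
term have the same order.

\appendix

\section{Proofs of the upper bounds in Section~\ref{sec:main}}\label{app:upper}

We use two inequalities of Pinelis for martingale differences $d_i$ in a space
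satisfying A1. If $\|d_i\|\le a$ and $D^2\sum_i\E_{i-1}\|d_i\|^2\le b^2$ a.s.,
then Theorem~3.4 of \cite{Pi}, in its usual Bernstein form, gives
\begin{equation}\label{eq:P1}
\PP\Big(\big\|\textstyle\sum_id_i\big\|\ge t\Big)\le
2\exp\big(-t^2/(2b^2+2at/3)\big).
\end{equation}
If $\sum_i\|d_i\|_\infty^2\le b^2$, then Theorem~3.5 of \cite{Pi} bounds the same
probability by $2\exp(-t^2/(2D^2b^2))$. Integrating,
\begin{equation}\label{eq:P2}
\big(\E\|\textstyle\sum_id_i\|^p\big)^{1/p}\le CDb\sqrt p,\qquad p\ge1 .
\end{equation}

We need two auxiliary results. The first is a discrete version of the moment
argument of Khas'minskii \cite{Kh}. The second reduces the problem to the large
values; its dyadic step is in the spirit of \cite{PUW}.

\begin{lemma}\label{lem:prod}
Let $g_1,\dots,g_N\ge0$ be bounded and adapted to a filtration
$(\mathcal G_i)_{0\le i\le N}$. Suppose that
$\E[g_j\mid\mathcal G_i]\le a+b(j-i)$ for $0\le i<j\le N$, where $a\ge0$ and $b$
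is a rate. Let $K\ge1$ be an integer, $\Lambda=\sum_{d\le K}b(d)$ and
$e_m=\sum_{i_1<\dots<i_m}g_{i_1}\cdots g_{i_m}$. Then:
\begin{itemize}
\item[(a)] $\E e_m\le e^{N/K}(Ka+2\Lambda)^{m-1}\sum_i\E g_i$ for $m\ge1$;
\item[(b)] if $\Lambda\le1/8$, then $\E\prod_i(1+g_i)\le2\exp(N/K+4Na)$.
\end{itemize}
\end{lemma}

\begin{lemma}\label{lem:reduce}
Assume only $\E\|X_i\|^2\le\sigma^2$, and use the notation \eqref{eq:notation}.
Let $c\ge w\sqrt K$ in the $\tau$-mixing case and $c\ge\bar w\sqrt K$ in the
quadratically mixing case. With probability at least $1-\frac14e^{-\nu}$,
\[
\|S_n\|\le CDc\nu+\sum_{i=1}^n(\|X_i\|-c)_+ ,
\]
where $C$ is universal.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:prod}]
For $s\ge1/K$, grouping the integers into blocks of length $K$ gives
\[
R(s):=\sum_{d\ge1}(a+b(d))e^{-sd}\le\frac as+\Lambda\sum_{r\ge0}e^{-r}
\le\frac as+2\Lambda .
\]
Put $i_0=0$ and $d_l=i_l-i_{l-1}$. Successive conditioning yields
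\[
\E g_{i_1}\cdots g_{i_m}\le\E g_{i_1}\prod_{l=2}^m(a+b(d_l))
\le\prod_{l=1}^m(a+b(d_l)).
\]
Since $\sum_ld_l\le N$, we may insert the factors $e^{-sd_l}$ in either product
at the price of $e^{sN}$. Summing over the indices,
\[
\E e_m\le e^{sN}R(s)^{m-1}\sum_i\E g_i
\qquad\text{and}\qquad \E e_m\le e^{sN}R(s)^m .
\]
For (a), take $s=1/K$. For (b), take $s=1/K+4a$, so that $R(s)\le1/2$, and use
$\prod_i(1+g_i)=1+\sum_{m\ge1}e_m$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:reduce}]
The function $H(x)=(\|x\|\wedge c)^2+2c(\|x\|-c)_+$ is $2c$-Lipschitz and at
most $\|x\|^2$. Hence $\E_iH(X_{i+d})\le\sigma^2+b_0(d)$, with $b_0=2c\phi$ in
the $\tau$-mixing case and $b_0=\phi$ in the quadratic case. We have
$K\sigma^2\le c^2$. Since $\Sigma_1\le w\sqrt K$ and $\Sigma_1\le K\bar w^2$, we
also have $\sum_{d\le K}b_0(d)\le2c^2$ in both cases.

Let $V_i=\E_{i-1}H(X_i)\le3c^2$ and $V=\sum_{i\le n}V_i$. Apply
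Lemma~\ref{lem:prod}(b) with $g_i=V_i/(16c^2)$, $\mathcal G_i=\cM_{i-1}$,
$a=\sigma^2/(16c^2)$ and $b=b_0/(16c^2)$. As $1+g\ge e^{g/2}$ on $[0,1]$, we get
$\E\exp(V/(32c^2))\le2e^{2\nu}$. Therefore
\begin{equation}\label{eq:V}
\PP(V>192c^2\nu)\le2e^{-4\nu}.
\end{equation}
Put $\bar X_i=X_i\min(1,c/\|X_i\|)$ and $R_i=X_i-\bar X_i$, and write
\[
X_i=(\bar X_i-\E_{i-1}\bar X_i)+(R_i-\E_{i-1}R_i)+\E_{i-1}X_i .
\]

The first terms are martingale differences bounded by $2c$, with conditional
second moments at most $4V_i$. Multiply them by the predictable indicators
$\mathbf 1\{V_1+\dots+V_i\le192c^2\nu\}$ and apply \eqref{eq:P1}. Outside the
event in \eqref{eq:V} and a further event of probability at most $2e^{-4\nu}$,
their sum has norm at most $CDc\nu$.

The sum of the second terms has norm at most $\sum_i(\|X_i\|-c)_++V/(2c)$, and
$V/(2c)\le96c\nu$ outside the event in \eqref{eq:V}.

For the third terms, let $2^J\le K<2^{J+1}$ and write
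\[
\E_{i-1}X_i=\sum_{j=0}^{J-1}\Delta_{ij}+\E_{i-2^J}X_i,\qquad
\Delta_{ij}=\E_{i-2^j}X_i-\E_{i-2^{j+1}}X_i .
\]
Fix $j$. Along each of the $2^j$ residue classes of $i$ modulo $2^j$, the
$\Delta_{ij}$ form a martingale difference sequence with at most $2n/2^j$ terms.
These terms are bounded by $2\phi(2^j)$, by \eqref{eq:drift}. Monotonicity of
$\phi$ gives $\sum_{j\le J}2^{j/2}\phi(2^j)\le2w$. By \eqref{eq:P2} with
$p=4\nu$ and Minkowski's inequality,
\[
\Big(\E\Big\|\sum_{i\le n}\E_{i-1}X_i\Big\|^p\Big)^{1/p}
\le CD\sqrt{n\nu}\sum_{j<J}2^{j/2}\phi(2^j)+n\phi(2^J)
\le C'Dw\sqrt{n\nu}\le C'Dc\nu .
\]
The norm exceeds $e$ times this bound with probability at most $e^{-4\nu}$. The
exceptional events have total probability at most
$5e^{-4\nu}\le\frac14e^{-\nu}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Apply Lemma~\ref{lem:reduce} with $c=64w\sqrt K$ in (i) and $c=64\bar w\sqrt K$
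in (ii). Since $K\le2n/\nu$, the term $CDc\nu$ has the required order.
Assumption A2 gives
\[
\E\|X_i\|^2e^{\|X_i\|/2}\le\sigma^2\sum_{p\ge0}\binom{p+2}{2}2^{-p}=8\sigma^2 .
\]
With $U=\max(c,4\nu)$, it follows that
\[
\PP\big(\max_{i\le n}\|X_i\|>U\big)\le8n\sigma^2c^{-2}e^{-2\nu}
\le\nu e^{-2\nu}/512\le\tfrac14e^{-\nu}.
\]
If $4\nu\le c$, this proves the result without the second term. Assume now that
$U=4\nu>c$, and put $h(x)=(\|x\|\wedge U-c)_+$. It remains to bound
$\sum_ih(X_i)$ outside an event of probability
$2e^{-4\nu}\le\frac12e^{-\nu}$. We use $g=e^{\lambda h}-1$, with $\lambda=y/U$
and $y$ chosen below.

(i) We have $\Sigma_k\le w\sqrt K\le U/64$. Take
$y=\min\big(U/2,\frac14\log(U/\Sigma_k)\big)$. Since $\lambda\le1/2$,
$h(x)\le\|x\|^2/(4c)$ and $g\le\lambda he^{\lambda h}$, we get
$\E g(X_i)\le a:=2\lambda\sigma^2/c$. The function $g$ is
$\lambda e^y$-Lipschitz, and
\[
\lambda e^y\Sigma_k\le e^{2y}\Sigma_k/U\le(\Sigma_k/U)^{1/2}\le1/8 .
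\]
As in \cite{HS,BZ}, split $\{1,\dots,n\}$ into residue classes modulo $k$. Each
class $I$ has at most $\min(n,2n/k)$ elements. Lemma~\ref{lem:prod}(b), with
$b(d)=\lambda e^y\phi(kd)$, gives
\[
\E\exp\Big(\lambda\sum_{i\in I}h(X_i)\Big)\le2\exp(\nu+8na/k).
\]
By convexity, the same bound holds for
$\E\exp\big(\frac\lambda k\sum_{i\le n}h(X_i)\big)$. So with probability at
least $1-2e^{-4\nu}$,
\[
\sum_{i\le n}h(X_i)\le\frac{5k\nu+8na}{\lambda}
=\frac{20k\nu^2}{y}+\frac{16n\sigma^2}{c}.
\]
The last term is at most $\sigma\sqrt{n\nu}$. Finally, $4\nu/\Sigma_k\ge64$
implies $1/y\le1/(2\nu)+4/\log(e+\nu/\Sigma_k)$.

(ii) Let $r=U/c>1$ and $y=\log(er)\le r$. The function
$t\mapsto(e^t-1-t)/t^2$ is increasing and $h\le U$, so
\[
g(x)\le\lambda h(x)+\frac{e^y}{U^2}h(x)^2
\le\Big(\frac{y}{4r}+\frac er\Big)\frac{\|x\|^2}{c^2}\le\frac{3\|x\|^2}{c^2}.
\]
Lemma~\ref{lem:prod}(b) applies with $a=3\sigma^2/c^2$ and $b=3\phi/c^2$, and
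gives $\E\exp(\lambda\sum_ih(X_i))\le2e^{2\nu}$. With probability at least
$1-2e^{-4\nu}$ we thus have $\sum_ih(X_i)\le6\nu/\lambda=24\nu^2/y$. Since
$\nu^3/(n\bar w^2)\le512r^2$, we have $\log(e+\nu^3/(n\bar w^2))\le7y$, which
concludes the proof.
\end{proof}

\begin{proof}[Proof of the upper bounds in Theorem~\ref{thm:order}]
Take $\sigma^2=2$. Then $1\le w\le\bar w\le C$, where constants may now depend
on $\rho$ and $\gamma$. Part (ii) follows directly from
Theorem~\ref{thm:upper}(ii).

In (i) we may assume $\sqrt K\le\nu$, since otherwise the second term in
Theorem~\ref{thm:upper}(i) is absent. Let $k$ be the smallest minimizer in the
definition of $m_\phi(\nu)$. The value at $1$ is at most $1+\nu$, so $k\le n$.
Define $\eta\in(0,1)$ by $1-\eta=2/(2\gamma+1)$. From
$\phi(kd)\le\phi(k)^\eta(\rho d^{-\gamma})^{1-\eta}$ and
$\gamma(1-\eta)=1-(1-\eta)/2$ we obtain
\[
\Sigma_k\le C\phi(k)^\eta K^{(1-\eta)/2}\le C\nu\,(\phi(k)/\nu)^\eta .
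\]
Hence $\log(e+\nu/\phi(k))\le C'\log(e+\nu/\Sigma_k)$, and
Theorem~\ref{thm:upper}(i) gives the claim.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:cluster}]
Write $L_k=\log(e+\nu/\phi(k))$. In (a), the choice $k=1$ gives the upper bound,
and $L_k\le Ck\log(e+\nu)$ gives the lower bound.

In (b), the choice $k=\lceil\nu^{1/\gamma}\rceil$ gives the upper bound. For the
lower bound only $k<\nu^{1/\gamma}$ matters. Then
$L_k\le C(\log(e+\nu)+k^\gamma)$ gives
\[
k\nu/L_k\ge(2C)^{-1}\min\big(\nu/\log(e+\nu),\,\nu k^{1-\gamma}\big)
\ge\nu^{1/\gamma}/C' .
\]

In (c), $\phi(k)=0$ implies $m_\phi\le k$. If $\phi$ never vanishes, then
$\nu/L_k\to\infty$ for each fixed $k$, and so $m_\phi(\nu)\to\infty$.
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:exact}]
All estimates are uniform over the class. Assumption A2$(\alpha)$ bounds the
second moments by some $\sigma^2=\sigma^2(\alpha)$, and
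\[
\bar w\sqrt K\le n^{(1-\beta)\max(1/2,\,1-\kappa)+o(1)} .
\]
By \eqref{eq:beta}, Lemma~\ref{lem:reduce} applies for large $n$ with
$c=\nu^{1/\alpha}/\log^2n$. For this choice
$c\nu=o(\nu^{1+1/\alpha}/\log n)$.

Let $u\ge c$ and $g_i=\mathbf 1\{\|X_i\|>u\}$. In case (i), comparison with the
Lipschitz function $\min(1,(2\|x\|/c-1)_+)$ shows that
$\E_ig_{i+d}\le a+b(d)$, with $a=2e^{-(c/2)^\alpha}$ and $b=2\phi/c$. In case
(ii), Chebyshev's inequality gives the same with $a=(\sigma^2+\phi(1))/c^2$ and
$b=0$.

Fix $\epsilon\in(0,1)$ and put $K'=\lceil n/(\epsilon\nu)\rceil$ and
$\ell=(1-\epsilon)L\log n$. In both cases, for large $n$,
\[
K'a+2\sum_{d\le K'}b(d)\le n^{-L+o(1)}\le e^{-\ell}.
\]
Let $X^*_0\ge\dots\ge X^*_{n-1}$ be the norms $\|X_i\|$ in decreasing order. If
$X^*_j>u$, then $e_{j+1}\ge1$. Lemma~\ref{lem:prod}(a), with $K'$ in place of
$K$, therefore gives
\[
\PP(X^*_j>u)\le2n\exp(\epsilon\nu-u^\alpha-j\ell),\qquad u\ge c .
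\]
Let $\nu'=(1+2\epsilon)\nu$ and take
$u=\max\big(c,(\nu'-j\ell)_+^{1/\alpha}\big)$ for each $j$. Outside an event of
probability at most $2n^2e^{-(1+\epsilon)\nu}\le\frac12e^{-\nu}$,
\[
\sum_{i\le n}(\|X_i\|-c)_+\le\sum_{j\ge0}(\nu'-j\ell)_+^{1/\alpha}
\le(\nu')^{1/\alpha}+\frac{\alpha}{1+\alpha}\,\frac{(\nu')^{1+1/\alpha}}{\ell}.
\]
Let $n\to\infty$ and then $\epsilon\to0$.
\end{proof}

\section{Proofs of the lower bounds in Section~\ref{sec:main}}\label{app:lower}

All our examples are real; multiplication by a unit vector places them in $\cB$.
To prove $Q_\alpha(n,\nu)\ge t$, it suffices to find a process in the class with
$\PP(|S_n|\ge t)>e^{-\nu}$.

We use chains of the classical ``house of cards'' type. Let $\Pi$ be a
substochastic matrix with finitely supported rows on a countable set $\cZ$. Fix
$z_0\in\cZ$, $p\in(0,1)$ and $u:\cZ\to[0,\infty)$, and add a state $\partial$
with $u(\partial)=0$. At each step the chain \emph{restarts} at $z_0$ with
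probability $p$. Otherwise it moves according to $\Pi$, the missing mass going
to $\partial$, or stays at $\partial$ if it is already there. Let $(Z_i)$ be the
stationary chain, and put $X_i=\varepsilon_iu(Z_i)$ with independent symmetric
signs, independent of the chain. This is a stationary martingale difference
sequence whenever it is integrable.

\begin{lemma}\label{lem:chain}
The process just defined has the following properties.
\begin{itemize}
\item[(a)] $\E e^{|X_i|^\alpha}\le
1+p\sum_{j\ge0}\big(\Pi^j(e^{u^\alpha}-1)\big)(z_0)$.
\item[(b)] If $|f(x)-f(0)|\le W(|x|)$ for all $x$, then
$|\E_if(X_{i+k})-\E f(X_{i+k})|\le2\sup_{\cZ}\Pi^k(W\circ u)$ a.s., provided
this supremum is finite.
\item[(c)] If $I\subset\{1,\dots,n\}$ is determined by the chain, then
conditionally on the chain, $S_n\ge\sum_{i\in I}u(Z_i)$ with probability at
least $2^{-|I|-1}$.
\end{itemize}
\end{lemma}

The second lemma provides the climbing runs. The parameter $G$ is the typical
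waiting time between two large values.

\begin{lemma}\label{lem:ramp}
Let $m,G\ge1$ be integers with $1+mG\le n$, and let $0<\delta\le1/(2G)$. Put
$\ell=\log(1/(\delta G))$, $U=(m\ell)^{1/\alpha}$ and
$v_\alpha=\frac12(\log\frac32)^{2/\alpha}$.
\begin{itemize}
\item[(a)] There is a stationary real martingale difference sequence which
satisfies \textbf{A2}$(\alpha)$, is $\tau$-mixing at rate
$2\delta U(1-1/G+\delta)^{k-1}$, and has
\begin{equation}\label{eq:ramp}
\PP\Big(S_n\ge\frac{\alpha}{1+\alpha}\,\ell^{1/\alpha}m^{1+1/\alpha}\Big)
\ge\frac{4^{-m}e^{-m\ell}}{16n}.
\end{equation}
\item[(b)] If $\delta U^2\le v_\alpha$, there is a stationary real process in
$\cP^{\qd}_\alpha(0)$ which satisfies \eqref{eq:ramp}.
\end{itemize}
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:chain}]
Let $h$ be a function on $\cZ$, and extend $h$ and $\Pi^kh$ by $0$ at
$\partial$. Decomposing according to the last restart,
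\[
\E[h(Z_{i+k})\mid Z_i]=p\sum_{j<k}(1-p)^j\Pi^jh(z_0)+(1-p)^k\Pi^kh(Z_i).
\]
In the same way, $\E h(Z_i)=p\sum_{j\ge0}(1-p)^j\Pi^jh(z_0)$ for $h\ge0$, which
gives (a).

For (b), take $h=\frac12(f(u)+f(-u))-f(0)$, so that $|h|\le W\circ u$. Given the
chain and the signs up to time $i$, the expectation of $f(X_{i+k})$ is a
constant plus $(1-p)^k\Pi^kh(Z_i)$. Conditioning further on $\cM_i$ proves the
claim.

For (c), the signs in $I$ are all positive with probability $2^{-|I|}$. Given
the chain, the sum of the other terms is symmetric and independent of these
signs.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:ramp}]
(a) Let $\cZ=\{0,\dots,m\}\times\{\mathrm{on},\mathrm{off}\}$,
$z_0=(0,\mathrm{on})$ and $p=1/(4n)$. Set
$u(j,\mathrm{on})=(j\ell)^{1/\alpha}$ and $u(j,\mathrm{off})=0$. From either
state of level $j<m$, the matrix $\Pi$ leads to $(j+1,\mathrm{on})$ with
probability $\delta$, and to $(j,\mathrm{off})$ with probability $1-1/G$. The
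rows of level $m$ vanish.

Summing over the waiting times gives
$\sum_k\Pi^k(z_0,(j,\mathrm{on}))=(\delta G)^j=e^{-j\ell}$. By
Lemma~\ref{lem:chain}(a), $\E e^{|X_i|^\alpha}\le1+pm\le5/4$. We have
$\Pi u\le\delta U$, and the row sums of $\Pi$ are at most $1-1/G+\delta$. The
mixing rate follows from Lemma~\ref{lem:chain}(b) with $W(t)=t$.

With probability at least $p/2$, the chain restarts at time $1$ and not again up
to time $n$. Given this, each level is left for the next one within $G$ steps
with probability $\delta G(1-(1-1/G)^G)\ge e^{-\ell}/2$. If this happens $m$
times, the chain visits $(1,\mathrm{on}),\dots,(m,\mathrm{on})$ by time
$1+mG\le n$. Now \eqref{eq:ramp} follows from Lemma~\ref{lem:chain}(c) and
$\sum_{j\le m}j^{1/\alpha}\ge\frac{\alpha}{1+\alpha}m^{1+1/\alpha}$.

(b) For the same chain, define
\[
r(z)^2=\frac{v_\alpha-\E[u(Z_1)^2\mid Z_0=z]}{\PP(u(Z_1)=0\mid Z_0=z)},
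\qquad r(z)\ge0 .
\]
The expectation is at most $\delta U^2\le v_\alpha$, and the denominator is at
least $1-\delta\ge1/2$. So $r$ is well defined and $r^2\le2v_\alpha$. Put
\[
X_i'=\varepsilon_i\big(u(Z_i)+r(Z_{i-1})\mathbf 1\{u(Z_i)=0\}\big).
\]
Given the past, $X_i'$ has mean $0$ and second moment $v_\alpha$, so the process
is quadratically mixing at rate $0$. Also
$\E e^{|X_i'|^\alpha}\le\frac32+\frac14\le2$. The proof of
Lemma~\ref{lem:chain}(c) applies to $X'$, and hence so does \eqref{eq:ramp}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:fail}]
Let $\cZ$ be an infinite path. It starts at $z_0$, with $u(z_0)=0$, and continues
through stages $l=1,2,\dots$, where stage $l$ consists of $l$ states on which
$u=u_l$. The matrix $\Pi$ only moves one step forward. The step entering stage
$l$ has probability $2^{-l}e^{-u_l}$, and each step inside it has probability
$e^{-u_l/l^2}$. Take $p=1/2$.

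The first state of stage $l$ has stationary probability $q_le^{-u_l}$, where
$q_l>0$ depends only on $l$ and $u_1,\dots,u_{l-1}$. Since $\log W(u)=o(u)$, we
can choose $u_l\ge l$ recursively so that
\[
q_l\ge e^{-u_l/l}\qquad\text{and}\qquad 2e^{-u_l/l^2}W(u_l)\le\phi(l^2).
\]

Lemma~\ref{lem:chain}(a) gives $\E e^{|X_i|}\le1+\frac12\sum_ll2^{-l}=2$. A path
of $k\ge1$ steps ending in stage $l$ has $k\le l^2$, and its last step has
probability at most $e^{-u_l/l^2}$. Hence $2\Pi^k(W\circ u)\le\phi(k)$, and
Lemma~\ref{lem:chain}(b) gives the mixing property.

Finally, for $l\ge n$ we have
$\PP(X_1=\dots=X_n=u_l)\ge4^{-n}e^{-(1+2/l)u_l}$. Thus
\[
\E e^{\lambda S_n}\ge4^{-n}\exp\big((\lambda n-1-2/l)u_l\big),
\]
which tends to infinity with $l$ if $\lambda n>1$.
\end{proof}

\begin{proof}[Proof of the lower bounds in Theorem~\ref{thm:order}]
We first recall why $\sqrt{n\nu}$ is needed. Independent symmetric variables
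$\pm\log2$ belong to both classes. There is a universal $c_0>0$ such that a sum
of $l$ of them is at least $c_0\sqrt l$ with probability at least $1/4$; use the
central limit theorem for large $l$, and symmetry for the finitely many other
values. Split the sample into $b=\lceil\nu/4\rceil$ blocks of length at least
$n/(2b)$. Then $|S_n|\ge c_0\sqrt{nb/2}$ with probability at least
$2\cdot4^{-b}>e^{-\nu}$.

(i) If $m_\phi(\nu)<16$, then $\nu m_\phi(\nu)\le16\sqrt{n\nu}$ and we are done.
Otherwise let $m=\lfloor m_\phi(\nu)/16\rfloor\ge1$. Since
$m_\phi(\nu)\le1+\nu$, we have $\nu\ge15$ and $m\le\nu/8\le n$. Take
\[
\cZ=\{1,\dots,m\},\qquad z_0=1,\qquad u\equiv\nu/8,\qquad p=e^{-\nu/4}.
\]
The only nonzero entries of $\Pi$ are $\Pi(j,j+1)=\delta:=e^{-\nu/(4m)}$ for
$j<m$. Lemma~\ref{lem:chain}(a) gives $\E e^{|X_i|}\le1+me^{-\nu/8}\le2$.

For $k\ge m$ we have $\Pi^k=0$. For $k<m$, put $L_k=\log(e+\nu/\phi(k))$. The
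inequality $16m\le m_\phi(\nu)\le k+k\nu/L_k$ shows that $L_k\le k\nu/(4m)$.
Hence
\[
2\Pi^ku\le\nu\delta^k\le\nu e^{-L_k}\le\phi(k),
\]
and the process is $\tau$-mixing at rate $\phi$.

The event $\{Z_i=i\text{ for all }i\le m\}$ has probability at least
$p(\delta/2)^{m-1}$. By Lemma~\ref{lem:chain}(c),
\[
\PP(S_n\ge m\nu/8)\ge e^{-\nu/2}4^{-m}>e^{-\nu}.
\]
Therefore $Q_1^{\Lip}(n,\nu)\ge\nu m_\phi(\nu)/256$.

(ii) Let $A$ be a large universal constant. If $\nu^3<An$, then
$\nu^2\le\sqrt{An\nu}$ and we are done. Otherwise $\nu\ge\sqrt A$. Apply
Lemma~\ref{lem:ramp}(b) with
\[
\alpha=1,\qquad G=\lfloor n/\nu\rfloor,\qquad \delta=v_1/\nu^2,\qquad
m=\lfloor\nu/(4\ell)\rfloor .
\]
Here $\nu^3/(v_1n)\le e^\ell\le2\nu^3/(v_1n)\le2\nu^2/v_1$. For $A$ large, this
gives $\log4\le\ell\le C\log(e+\nu^3/n)$ and $m\ge\nu/(8\ell)\ge1$. We also have
$U\le\nu$ and $mG\le n/4$, so the hypotheses of the lemma hold. The probability
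in \eqref{eq:ramp} is at least $e^{-\nu/2}/(16\nu^3)>e^{-\nu}$. Hence
$Q_1^{\qd}(n,\nu)\ge\ell m^2/2\ge\nu^2/(128\ell)$.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:exact}]
Fix $\epsilon\in(0,1)$. We apply Lemma~\ref{lem:ramp} with
$m=\lfloor(1-\epsilon)\nu/\ell\rfloor$, so that $U\le\nu^{1/\alpha}$, and with
the following parameters:
\[
\begin{array}{lll}
\text{case (i), }\kappa=1: & G=1, & \delta=\frac12\chi e^{-\theta}\nu^{-1/\alpha};\\[3pt]
\text{case (i), }\kappa<1: & G=\lfloor n/\nu\rfloor, & \delta=\frac14\rho\,G^{-\kappa}\nu^{-1/\alpha};\\[3pt]
\text{case (ii)}: & G=\lfloor n/\nu\rfloor, & \delta=v_\alpha\nu^{-2/\alpha}.
\end{array}
\]
In each line $\ell\sim L\log n$. Thus $\delta G\to0$, $m\to\infty$ and
$m=o(\nu)$, and the lemma applies for large $n$.

In the first line the mixing rate is at most
$\chi e^{-\theta}\delta^{k-1}\le\chi e^{-\theta k}$. In the second it is at most
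\[
\tfrac12\rho\,G^{-\kappa}e^{-(k-1)/(2G)}\le\rho k^{-\kappa},
\]
because $(k/G)^\kappa\le e^{k/(2G)}$. In the third, $\delta U^2\le v_\alpha$ and
we use part (b) of the lemma. The process therefore belongs to the required
class.

The right-hand side of \eqref{eq:ramp} equals
$\exp(-(1-\epsilon+o(1))\nu)$, which exceeds $e^{-\nu}$ for large $n$. The
threshold in \eqref{eq:ramp} is equivalent to
\[
(1-\epsilon)^{1+1/\alpha}\,\frac{\alpha}{1+\alpha}\,
\frac{\nu^{1+1/\alpha}}{L\log n}.
\]
Letting $\epsilon\to0$ completes the proof.
\end{proof}

\begin{proof}[Justification of Example~\ref{ex:fact} and proof of
Corollary~\ref{cor:ld}]
Take $\beta=\alpha/(1+\alpha)$ in Theorem~\ref{thm:exact}. Then \eqref{eq:beta}
holds, with $L=\kappa/(1+\alpha)$ in case (i) and $L=1/(1+\alpha)$ in case (ii).
In case (i), put
$\nu_\pm=(1\pm\epsilon)(\kappa xn\log n/\alpha)^{\alpha/(1+\alpha)}$. For large
$n$ we get $Q_\alpha(n,\nu_-)<xn<Q_\alpha(n,\nu_+)$, so the supremum of the
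probabilities lies between $e^{-\nu_+}$ and $e^{-\nu_-}$. Case (ii) is
identical.

Example~\ref{ex:fact} is our construction with $\partial=0$, $z_0=1$, $p=1/2$,
$u(j)=\log j!$ and $\Pi(j-1,j)=\delta/(j\log(ej))$. Both $\Pi u$ and the row
sums of $\Pi$ are at most $\delta$, which gives the rate $2\delta^k$. Since
$\Pi^{j-1}(1,j)\le\delta^{j-1}/j!$, Lemma~\ref{lem:chain}(a) gives
$\E e^{|X_i|}\le3/2$. The upper bound on $\PP(|S_n|\ge xn)$ now follows from the
first part of the corollary.

For the lower bound, observe that as $m\to\infty$,
\begin{equation}\label{eq:run}
\PP(Z_i=i\text{ for all }i\le m)=e^{-(1+o(1))m\log m},\qquad
\sum_{j\le m}\log j!\sim\tfrac12m^2\log m .
\end{equation}
The smallest $m$ for which the sum reaches $xn$ satisfies
$m\sim2\sqrt{xn/\log n}$, so that $m\log m\sim\sqrt{xn\log n}$. We conclude by
Lemma~\ref{lem:chain}(c).
\end{proof}

\section{Proof of Theorem~\ref{thm:learn}}

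We begin with two observations. First, let $\psi$ be a bounded Lipschitz map
from $\mathcal X\times\mathbb R$ to a separable Hilbert space, and let $\eta>0$.
There is $b>0$ such that, for large $n$ and uniformly under B1,
\begin{equation}\label{eq:bounded}
\PP\Big(\Big\|\frac1n\sum_{i\le n}\psi(x_i,y_i)-\E\psi(x_1,y_1)\Big\|>\eta\Big)
\le e^{-bn}.
\end{equation}
Indeed, the centered summands are geometrically $\tau$-mixing. Apply
Lemma~\ref{lem:reduce} with $\nu=bn$ and $c=\max(w\sqrt K,2\sup\|\psi\|)$, and
take $b$ small.

Second, for $f,g\in\mathcal H$,
\[
\|r_\lambda(\Tx)f\|\le\gamma_0\|f-Tg\|+\gamma_0\|T-\Tx\|\,\|g\|
+\omega(\lambda)\|g\|.
\]
Let $v$ be a unit eigenvector of $T$ with eigenvalue $\zeta>0$. Both $v$ and
$f^\star$ lie in the closure of the range of $T$. We can therefore choose
$\lambda_0,\eta_0>0$ such that, on $\Omega_0=\{\|\Tx-T\|\le\eta_0\}$ and for all
$\lambda\le\lambda_0$,
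\[
\|r_\lambda(\Tx)f^\star\|\le\epsilon/4,\qquad\|r_\lambda(\Tx)v\|\le1/2 .
\]
By \eqref{eq:bounded} in the space of Hilbert--Schmidt operators,
$\PP(\Omega_0^c)$ is exponentially small.

\begin{proof}[Proof of (i)]
Take independent inputs and, independently of them, the noise of
Example~\ref{ex:fact} with $\delta=\frac12e^{-\theta}\min(1,\chi)$. If $g$ is
$1$-Lipschitz, so is $t\mapsto\int g(x,f^\star(x)+t)\,d\mu(x)$. Hence B1 holds.

Put $a_i=\langle F_\lambda(\Tx)v,\kk_{x_i}\rangle$. Then
\[
\zeta^{-1/2}\|\hat f_\lambda-f^\star\|_{L^2(\mu)}
\ge\langle\hat f_\lambda-f^\star,v\rangle
\ge\frac1n\sum_ia_i\xi_i-\gamma_0\|f^\star\| .
\]
Since $|v(x)|\le1$, on $\Omega_0$ we have
\[
\frac1n\sum_i|a_i|\ge\frac1n\sum_ia_iv(x_i)
=1-\langle r_\lambda(\Tx)v,v\rangle\ge\frac12 .
\]
Let $m=\lceil A\sqrt{n/\log n}\,\rceil$ for a constant $A$. On $\Omega_0$, the
sum of the $|a_i|$ over some set of $m$ indices is at least $m/2$. By
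exchangeability of the inputs, for large $n$,
\[
\PP\Big(\sum_{m<i\le2m}|a_i|\ge m/2\Big)\ge\tfrac12n^{-m}.
\]

Now condition on the inputs. We require that $Z_i=i$ for $i\le2m$, that
$\varepsilon_ia_i\ge0$ for $m<i\le2m$, and that the other terms $a_i\xi_i$ have
a nonnegative sum. By \eqref{eq:run} and symmetry, this has probability at least
$e^{-O(m\log m)}$. On the intersection of the two events,
\[
\frac1n\sum_ia_i\xi_i\ge\frac{m\log m!}{2n},
\]
and the right-hand side tends to $A^2/4$. Choose $A$ such that
$A^2/4>\gamma_0\|f^\star\|+\epsilon\zeta^{-1/2}$. The intersection has
probability at least $e^{-O(m\log n)}=e^{-O(\sqrt{n\log n})}$, uniformly in
$\lambda\le\lambda_0$.
\end{proof}

\begin{proof}[Proof of (ii)]
The norm of $\mathcal H$ dominates that of $L^2(\mu)$. Let
$\eta=\epsilon\lambda/(8B)$. Choose $R\ge\|f^\star\|$ so large that
$s_i=(|y_i|-R)_+$ satisfies $\E s_i\le\eta$ for every process satisfying B1.
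Writing $\bar y_i$ for the clipped outputs,
\[
\hat f^R_\lambda-f^\star=-r_\lambda(\Tx)f^\star
+F_\lambda(\Tx)\,\frac1n\sum_i\big(\bar y_i-f^\star(x_i)\big)\kk_{x_i}.
\]
The summands are bounded Lipschitz functions of $(x_i,y_i)$, and their mean has
norm at most $\eta$. By \eqref{eq:bounded}, outside an exponentially small
event,
\[
\|\hat f^R_\lambda-f^\star\|\le\epsilon/4+2B\eta/\lambda=\epsilon/2 .
\]

Next, $\|\hat f_\lambda-\hat f^R_\lambda\|\le\frac{B}{\lambda n}\sum_is_i$. Since
$0\le s_i\le|\xi_i|$, Jensen's inequality shows that $(s_i-\E s_i)/2$ satisfies
A2$(1)$. This sequence is $\tau$-mixing at rate $\chi e^{-\theta k}$. By
Corollary~\ref{cor:ld}, $\frac1n\sum_is_i\le2\eta$ outside an event of
probability at most $\exp(-b'\sqrt{n\log n})$, for some $b'>0$. In that case
$\|\hat f_\lambda-\hat f^R_\lambda\|\le\epsilon/4$, and both claims follow.
\end{proof}

\end{document}
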